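\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\osc}{osc}

\title{Input Connections Do Not Guarantee Universal Approximation at Any Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ismailov proved that input-connected multilayer perceptrons (IC--MLPs) are
universal approximators for every continuous nonaffine activation function.
That theorem allows both depth and width to grow. We show that it has no
bounded-width counterpart. We construct an explicit continuous nonpolynomial
activation function such that, for every $w$, IC--MLPs of width $w$ and
arbitrary depth stay at a positive uniform distance from each nonaffine
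H\"older function on a cube. The result holds more generally for feedforward
networks of any size and with any pattern of connections, provided that each
neuron reads the raw input and at most $w$ other neurons. We first prove a
depth-independent lower bound for the local oscillation of univariate
networks, and then deduce the result for vector-valued inputs. Activation
functions with this property are dense in $C(\mathbb{R})$.
\end{abstract}

\section{Introduction}

A multilayer perceptron (MLP) can be enlarged by adding neurons to its layers
or by adding layers. A basic problem of neural network approximation is to
decide for which activation functions either operation is enough to approximate
all continuous functions on compact sets.

\medskip

\noindent
\textbf{Networks of unrestricted width.}
For the first operation the answer is classical. After the work of Cybenko
\cite{Cybenko} and others, surveyed in \cite{Pinkus}, Leshno, Lin, Pinkus and
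Schocken \cite{Leshno} proved that, for a continuous function $\sigma$, the sums
\begin{equation}\label{eq:shallow}
\sum_{i=1}^{N} c_i\,\sigma(\langle\mathbf{a}_i,\mathbf{x}\rangle+b_i),
\qquad N\in\mathbb{N},
\end{equation}
are dense in $C(K)$ for all compact $K\subset\mathbb{R}^n$ exactly when
$\sigma$ is not a polynomial. No regularity beyond continuity is involved.

\medskip

\noindent
\textbf{Deep networks of bounded width.}
The standard theorems for the second operation contain regularity assumptions.
Gripenberg \cite{Gripenberg} required a nonzero continuous second derivative
near some point. Kidger and Lyons \cite{KidgerLyons} proved that width $n+3$
suffices if $\sigma$ is continuous, nonaffine, and continuously differentiable
at one point with nonzero derivative. They also showed that certain nowhere
differentiable activations are universal at bounded width. Their proof, like the
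recent conversion of wide networks into narrow ones by Stier \cite{Stier}, uses
neurons that imitate the identity map. Most of these neurons carry the input
forward, and one holds a running sum.

Lower bounds for the width were obtained by Hanin and Sellke
\cite{HaninSellke}, Johnson \cite{Johnson}, Park, Yun, Lee and Shin
\cite{Park}, and Chu and Weinkove \cite{ChuWeinkove}, among others. These
bounds are finite, and they rest on the fact that the input has to pass through
each of the narrow layers.

\medskip

\noindent
\textbf{The question for input-connected networks.}
Ismailov \cite{Ismailov} introduced the input-connected multilayer perceptron
(IC--MLP), in which the raw input is available to every neuron. The main theorem
of \cite{Ismailov} states that IC--MLPs with a continuous activation function
are universal if and only if this function is nonaffine. The absence of
smoothness assumptions is contrasted there with the theory of standard deep
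networks, and the role of depth and width is posed as an open problem.

The networks in the proof of \cite{Ismailov} become wider as the accuracy
improves. It is natural to expect that this can be avoided. An IC--MLP needs no
neurons to carry its input, and a narrow layer cannot lose any information about
that input. Is every continuous nonaffine activation function universal for
IC--MLPs of some bounded width?

\medskip

\noindent
\textbf{Summary of results.}
The answer is negative, even if the width may depend on both the activation
function and the target. Section~2 defines a continuous periodic function
$\sigma$ for which the sums \eqref{eq:shallow} are dense, while IC--MLPs of
bounded width cannot approximate a single nonaffine H\"older function on a cube
(Theorem~\ref{thm:main}). For example, every IC--MLP $H$ of width $w$ satisfies
\[
\sup_{x\in[-1,1]}|x^2-H(x)|\ge(2w)^{-C_0w}
\]
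with an absolute constant $C_0$, regardless of its depth and weights.

The layered structure plays no role in the proof. We use only that each neuron,
including the output neuron, reads at most $w$ other neurons. Thus the
conclusion also holds for arbitrarily wide sparse networks, and for networks
with connections between distant layers. In particular, the regularity
assumptions of \cite{Gripenberg,KidgerLyons} cannot be traded for connections of
these kinds. To our knowledge, no such obstruction was known for networks with
input connections.

The main step is Theorem~\ref{thm:osc}. It says that, apart from its affine
output term, such a network retains a polylogarithmic fraction of its total
oscillation on every short interval.

\medskip

\noindent
\textbf{Relation to earlier constructions.}
Direct input connections also occur in input convex networks \cite{Amos} and,
as a source channel, in the special networks of Daubechies, DeVore, Foucart,
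Hanin and Petrova \cite{Daubechies}. The latter have in addition a collation
channel, which adds up intermediate results without applying the activation.
Our theorem shows that a source channel cannot in general replace it.

Our activation function is a lacunary series. The idea of prescribing the terms
of such a series one after another comes from the theory of space-filling
curves; see Schoenberg \cite{Schoenberg}, who used trapezoidal waves, Salem and
Zygmund \cite{SalemZygmund}, and Kahane, Weiss and Weiss \cite{KWW}. Here it has
to work through arbitrarily many compositions, with constants independent of
all weights. Two features make this possible. The frequency of each term depends
on the location, so that neurons with separated arguments use different
frequencies. Moreover, each frequency in one neuron is controlled by much later
terms in the neurons that feed it, so the number of usable terms grows faster
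than the number of neurons involved.

\section{Scalar Networks and the Activation Function}

In this section and the next one the input $x$ is a real number.

\medskip

\textbf{Input-Connected Networks.}
An IC--MLP with $L$ hidden layers is given by
\[
h_{l,j}=\sigma\Big(\sum_i W_{l,ji}\,h_{l-1,i}+a_{l,j}x+b_{l,j}\Big),
\qquad
H(x)=\sum_j v_j\,h_{L,j}+cx+d,
\]
where $l=1,\dots,L$ and the sum over $i$ is absent for $l=1$. Its \emph{width}
is the largest number of neurons in a hidden layer.

\medskip

\textbf{Networks of Bounded Fan-In.}
A \emph{network of fan-in at most $w$} consists of finitely many neurons
\begin{equation}\label{eq:network}
h_i=\sigma(y_i),\qquad y_i=\sum_{j<i}W_{ij}h_j+a_ix+b_i,
\qquad i=1,\dots,M,
\end{equation}
and an output
\begin{equation}\label{eq:output}
H(x)=G(x)+cx+d,\qquad G=\sum_{j=1}^M v_jh_j,
\end{equation}
where each of the sums has at most $w$ nonzero coefficients. There is no other
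restriction on $M$ or on the real parameters. An IC--MLP of width at most $w$,
with its neurons numbered layer by layer, is such a network.

\medskip

\textbf{The Activation Function.}
Let $\|u\|$ denote the distance from $u\in\mathbb{R}$ to the nearest integer.
Put $\lambda_0=1$ and $\lambda_m=2^{30^m}$ for $m\ge1$. Starting from $N_1=1$,
define
\[
\delta_k=1/\lambda_{N_k},\qquad N_{k+1}=N_k+\lambda_{N_k}+1,\qquad
\Lambda_k=\{m\in\mathbb{N}: N_k<m<N_{k+1}\}.
\]
We call $k\ge1$ a \emph{level} and $m$ an \emph{index}. For $m\in\Lambda_k$ we
have
\begin{equation}\label{eq:growth}
m>k,\qquad \delta_k\le2^{-30^k},\qquad \lambda_m\delta_k>4^m,\qquad
\delta_{k+1}\le\lambda_m^{-30}\le\delta_k^{30}.
\end{equation}

Let $\tau$ be the continuous $1$-periodic function that equals $1$ for
$\|u\|\le1/8$, equals $-1$ for $\|u\|\ge3/8$, and is affine on the remaining
intervals. For $m\in\Lambda_k$ put
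\[
\chi_m(u)=\max\{0,\ 1-\|u-m\delta_k\|/\delta_k\}.
\]
Since $\Lambda_k$ consists of $1/\delta_k$ consecutive integers, we have
$\sum_{m\in\Lambda_k}\chi_m=1$. The activation function is
\begin{equation}\label{eq:sigma}
\sigma(u)=\sum_{k=1}^\infty\gamma_k\psi_k(u),\qquad
\gamma_k=\frac1{k(k+1)},\qquad
\psi_k(u)=\sum_{m\in\Lambda_k}\chi_m(u)\,\tau(\lambda_mu).
\end{equation}
Here $|\psi_k|\le1$ and $\sum_{l\ge k}\gamma_l=1/k$, so $\sigma$ is continuous
and $1$-periodic. We have $\sigma(0)=1$, and $\sigma<1$ at the points where
$\psi_1<1$. Hence $\sigma$ is not constant, and therefore not a polynomial.

\medskip

\textbf{Partial Sums.}
Write $\sigma_k=\sum_{l<k}\gamma_l\psi_l$, so that $\sigma_1=0$. For $k\ge2$ and
$A\ge1$,
\begin{equation}\label{eq:partial}
\|u-u'\|\le A\delta_{k-1}
\quad\Longrightarrow\quad
|\sigma_k(u)-\sigma_k(u')|\le 5\sqrt A\,/k^2 .
\end{equation}
Indeed, the Lipschitz constant of $\psi_l$ is at most
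$2/\delta_l+8\lambda_{N_{l+1}-1}\le10\,\delta_{l+1}^{-1/30}$. By
\eqref{eq:growth},
\[
|\sigma_{k-1}(u)-\sigma_{k-1}(u')|
\le\min\{2,\,10A\delta_{k-1}^{29/30}\}
\le\big(20A\delta_{k-1}^{29/30}\big)^{1/2}\le\sqrt A\,/k^2 .
\]
The remaining term contributes at most $2\gamma_{k-1}\le4/k^2$.

\section{Oscillation Theorem for Univariate Networks}

We write $\osc_I g=\max_I g-\min_I g$ and $|I|$ for the length of an interval
$I$. For $w\ge1$ and $0<r\le1$ put
\[
\eta_w(r)=\big(2w+\log_2(4/r)\big)^{-2200w}.
\]
For fixed $w$, this tends to zero more slowly than any power of $r$ as $r\to0$.

\begin{theorem}\label{thm:osc}
Let $\sigma$ be the function \eqref{eq:sigma}, and let $G$ be given by
\eqref{eq:network}--\eqref{eq:output} for a network of fan-in at most $w$. If
$J\subset I$ are compact intervals and $|J|=r|I|>0$, then
\[
\osc_J G\ \ge\ \eta_w(r)\,\osc_I G .
\]

Thus no choice of depth, connections or weights can cancel the roughness of
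$\sigma$, unless it makes $G$ constant.
\end{theorem}

\begin{proof}
We shall steer the value of $G$ by choosing a point of $J$ gradually. Steps 1--3
measure how much freedom each linear combination of neurons retains during this
process. Step 4 sets aside a sparse set of levels. Steps 5 and 6 pass
requirements from the output down to the input, and Step 7 shows that these
requirements never conflict.

\medskip

\noindent\textbf{Step 1. The input as a sequence of signs.}
An affine change of the input preserves the class of networks, so we may assume
that $I=[-1,1]$. For $\theta\in\{-1,1\}^{\mathbb{N}}$ put
\[
x(\theta)=\sum_{k=1}^\infty\gamma_k\theta_k\in I .
\]
We regard functions of $x$ as functions of $\theta$. Given $z\in I$, choose each
$\theta_t$ as the sign of $z-\sum_{k<t}\gamma_k\theta_k$, with either sign in the
case of zero. By induction,
$|z-\sum_{k<t}\gamma_k\theta_k|\le1/t$ for all $t$. In particular, $x(\theta)$
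takes every value in $I$.

Let $s=\lceil\log_2(2/r)\rceil$ and $t_0=2^s$. Taking for $z$ the midpoint of
$J$, we obtain signs $\theta_1,\dots,\theta_{t_0-1}$ such that each of their
continuations satisfies $|x(\theta)-z|\le2/t_0\le r$, and hence
$x(\theta)\in J$. The sequences constructed in Step 7 will begin with these
signs. We think of $\theta_t$ as being chosen at \emph{time} $t$.

\medskip

\noindent\textbf{Step 2. Forms and their open terms.}
A \emph{form} is an expression
\[
\ell=\sum_{i\in P}W_ih_i+ax+b,\qquad P\subset\{1,\dots,M\},\quad |P|\le2w.
\]
The elements of $P$ are its \emph{inputs}. The functions $G$, $y_i$ and
$y_i-y_j$ are forms in the obvious way. All inputs of $y_i$ are smaller than
$i$. We may therefore give definitions and proofs by induction on the largest
input, beginning with forms that have no inputs.

Put $\Delta(i,j)=\max_{x\in I}\|y_i(x)-y_j(x)\|$. Fix a form $\ell$ and a level
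$k$, and join two inputs $i,j\in P$ if $\Delta(i,j)\le\delta_k$. The connected
components of this graph are the \emph{$k$-clusters} of $\ell$. Two members of a
$k$-cluster satisfy $\Delta(i,j)\le2w\delta_k$. The partitions into clusters
become finer as $k$ grows, so at most $4w-1$ distinct clusters occur in total.
For a cluster $C$ put
\[
W_C=\sum_{i\in C}W_i,\qquad y_C=y_{\min C}.
\]
We use the symbol $*$ for the raw input and put $W_*=a$. Thus each form has at
most $4w$ \emph{coefficients} $W_C$, where $C$ is a cluster or $*$.

A \emph{term} of $\ell$ is a pair $(k,C)$, where $C$ is a $k$-cluster or $*$.
Its \emph{mass} is $|W_C|\gamma_k$, and its \emph{value} is
\[
\xi_{k,C}=\psi_k(y_C)\quad\text{for a cluster }C,\qquad \xi_{k,*}=\theta_k .
\]
We now define inductively which terms are \emph{open} at time $t\ge1$, and we
denote their total mass by $S_t(\ell)$:
\begin{itemize}
\item $(k,*)$ is open if $k\ge t$;
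\item for a cluster $C$, the term $(k,C)$ is open if $S_t(y_i)>\delta_k$ for all
$i\in C$.
\end{itemize}
These notions do not depend on $\theta$. By induction, $S_t(\ell)$ is
nonincreasing in $t$ and tends to zero, since the total mass is finite and each
term eventually ceases to be open.

If $(k,C)$ is open for a cluster $C$, then so is $(l,C')$ for every $l\ge k$ and
every $l$-cluster $C'\subset C$. For fixed $l$, these terms have total mass at
least $|W_C|\gamma_l$. Summation over $l\ge k$ gives
\begin{equation}\label{eq:open}
|W_C|/k\le S_t(\ell)\qquad\text{for every term $(k,C)$ open at time $t$}.
\end{equation}
This also holds for $C=*$, because the open terms $(k,*)$ have total mass
$|a|/t$.

The mass decreases slowly:
\begin{equation}\label{eq:slow}
S_{2t}(\ell)\ge\tfrac13S_t(\ell),\qquad
S_{t_0}(G)\ge(s+1)^{-2}S_1(G).
\end{equation}
We prove the first inequality by induction. If a cluster term $(k,C)$ is open at
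time $t$, then $S_{2t}(y_i)>\delta_k/3\ge\delta_{k+1}$ for $i\in C$. Hence the
terms $(k+1,C')$ with $C'\subset C$ are open at time $2t$, and
$\gamma_{k+1}\ge\gamma_k/3$. The mass $|a|/t$ is only halved, so the first
inequality follows. It implies in the same way that, if a cluster term $(k,C)$
is open at time $1$, then the terms $(k+s,C')$ with $C'\subset C$ are open at
time $t_0$. Since $\gamma_{k+s}\ge(s+1)^{-2}\gamma_k$, and $a=0$ for the form
$G$, we obtain the second inequality.

\medskip

\noindent\textbf{Step 3. The open terms account for the variation of a form.}
Define $V_t$ by
\begin{equation}\label{eq:decomp}
\ell=V_t+\sum_{(k,C)\text{ open at time }t}W_C\gamma_k\xi_{k,C},
\end{equation}
and put $Q=1000w^2$. We claim that, if $\theta$ and $\theta'$ have the same
first $t-1$ entries, then
\begin{align}
|V_t(\theta)-V_t(\theta')|&\le Q\mu,
\qquad\text{where }\ \mu=\sup_{(k,C)\text{ open at time }t}|W_C|/k^2,
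\label{eq:V}\\
|\ell(\theta)-\ell(\theta')|&\le(Q+2)S_t(\ell).\label{eq:local}
\end{align}
By \eqref{eq:open}, inequality \eqref{eq:local} follows from \eqref{eq:V}. We
prove \eqref{eq:V}, assuming by induction that \eqref{eq:local} holds for the
forms $y_i$, $i\in P$.

Suppose first that an input $i$ belongs to no open term. For large $k$, its
$k$-cluster consists of the inputs $j$ with $\Delta(i,j)=0$. One of them must
satisfy $S_t(y_j)=0$. Hence $h_i=h_j$ takes the same value at $\theta$ and
$\theta'$.

For each other input, consider the first level $q$ at which its cluster $C$
gives an open term. These clusters $C$ partition the remaining inputs, and the
open cluster terms are exactly the terms $(k,C')$ with $k\ge q$ and
$C'\subset C$ for one of these pairs $(q,C)$. Fix such a pair, and for $k\ge q$
put
\[
E_k=\sum_{k\text{-clusters }C'\subset C}W_{C'}\,\sigma_k(y_{C'}).
\]
Then $E_q=W_C\sigma_q(y_C)$, and $E_k\to\sum_{i\in C}W_ih_i$ as $k\to\infty$.
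Moreover,
\[
E_{k+1}-E_k=\sum_{C'}W_{C'}\gamma_k\xi_{k,C'}
+\sum_{C'}\sum_{C''\subset C'}W_{C''}
\big(\sigma_{k+1}(y_{C''})-\sigma_{k+1}(y_{C'})\big),
\]
where $C'$ runs over the $k$-clusters in $C$ and $C''$ over $(k+1)$-clusters.
The first sum consists of open terms. Therefore, apart from summands that agree
at $\theta$ and $\theta'$, the function $V_t$ is made up of the functions $E_q$
and the summands of the double sums.

A summand of a double sum vanishes unless $\min C''\ne\min C'$. Each input
becomes the least element of its cluster at most once, so there are at most $2w$
such summands altogether. The term $(k+1,C'')$ is open, so by \eqref{eq:partial}
each of them has absolute value at most $5\sqrt{2w}\,\mu$.

If $q=1$, then $E_q=0$. If $q\ge2$, the $(q-1)$-cluster containing $C$ does not
give an open term, so it has a member $j$ with $S_t(y_j)\le\delta_{q-1}$. By the
induction hypothesis,
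\[
\|y_C(\theta)-y_C(\theta')\|\le(Q+2+4w)\,\delta_{q-1}.
\]
By \eqref{eq:partial}, the values of $E_q$ at $\theta$ and $\theta'$ differ by
at most $5\sqrt{Q+2+4w}\,\mu$. There are at most $2w$ pairs $(q,C)$. Adding the
estimates, we get
\[
|V_t(\theta)-V_t(\theta')|\le30w\sqrt{Q+2+4w}\;\mu\le Q\mu ,
\]
as claimed.

\medskip

\noindent\textbf{Step 4. Exceptional levels.}
If $S_{t_0}(G)=0$, then $G$ is constant on $I$ by \eqref{eq:slow} and
\eqref{eq:local}, and there is nothing to prove. Otherwise put
\[
B=(2w+s)^{20}
\]
and consider the numbers $A=B^{21q}/S_{t_0}(G)$, $q=1,\dots,4w+1$. For each
coefficient $W_C$ of $G$, at most one of them satisfies
$A|W_C|\in[B^{-10},B^{10}]$. We fix one for which this holds for no coefficient,
and put $\ell_0=AG$. We also put
\[
R_0=B,\qquad R_m=2^m\quad(m\ge1).
\]

Give \emph{rank} $1$ to the inputs of $G$. Inductively, give rank $g+1$ to those
inputs of the forms $y_i$, with $i$ of rank $g$, that have no rank yet. Neurons
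that receive no rank do not affect $G$ and will be ignored. From now on we use
only the following forms: $\ell_0$, which has rank $0$; the forms $y_i$, with
the rank of $i$; and the forms $y_i-y_j$, $i<j$, with the larger of the ranks of
$i$ and $j$. The inputs of a form of rank $g$ have rank at most $g+1$. There are
fewer than $(w+1)^g$ neurons, and hence at most $(w+1)^{2g}$ forms, of rank at
most $g$.

A form of rank $g$ is \emph{visible} at level $k$ if $k\ge B^{g+1}$. For
$k\ge B$, let $\mathcal W_k$ consist of the number $1$ and the absolute values
of the nonzero coefficients of all forms visible at level $k$. Call a level
$k\ge B$ \emph{resonant} if
\begin{equation}\label{eq:resonant}
R_m^{-10}\le\frac{\lambda_mu}{\lambda_{m'}u'}\le R_m^{10}
\end{equation}
for some $m\in\Lambda_k$, $0\le m'<m$ and $u,u'\in\mathcal W_k$. In this case
\[
u'/u\in\big[\lambda_m\lambda_{m-1}^{-1}R_m^{-10},\ \lambda_mR_m^{10}\big].
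\]
These intervals are disjoint for different $m$, because
$30^{m+1}>2\cdot30^m+20m+10$. Hence each pair $(u,u')$ is responsible for at
most one resonant level.

Next go through the pairs $i<j$ with $\Delta(i,j)>0$ in any order. Let $p(i,j)$
be the first level $p$ at which $y_i-y_j$ is visible and $\delta_p<\Delta(i,j)$.
\emph{Reserve} for this pair the first level $k(i,j)>p(i,j)$ that is neither
resonant nor already reserved.

A level is \emph{exceptional} if it is resonant, reserved, or equal to some
$p(i,j)$. By construction,
\begin{equation}\label{eq:between}
\text{all levels from $p(i,j)$ to $k(i,j)$ are exceptional.}
\end{equation}
There are no exceptional levels below $B$. If $B^{g+1}\le k<B^{g+2}$, then
$|\mathcal W_k|\le(4w+1)(w+1)^{2g}\le(w+1)^{2g+3}$. The number of exceptional
levels not exceeding $k$ is therefore at most
\[
(w+1)^{4g+6}+2(w+1)^{2g}\le(w+1)^{10(g+1)}\le\sqrt k .
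\]
This bound does not involve the size of the network. Summing over dyadic ranges,
we obtain
\begin{equation}\label{eq:sparse}
\sum_{l\ge X,\ l\text{ exceptional}}\gamma_l
\le\sum_{q=0}^\infty\frac{(2^{q+1}X)^{1/2}}{(2^qX)^2}\le3X^{-3/2}
\qquad(X\ge1).
\end{equation}

\medskip

\noindent\textbf{Step 5. Tasks and orders.}
A \emph{task} with index $m$ is a triple $(\ell,m,\varphi)$, where
$\varphi\in\{0,\frac12\}$ and one of the following holds:
\begin{itemize}
\item $\ell=\ell_0$ and $m=0$;
\item $m\in\Lambda_k$, where $k$ is not resonant and $\ell$ is visible at level
$k$.
\end{itemize}
The task is \emph{accomplished} by $\theta$ if
$\|\lambda_m\ell(\theta)-\varphi\|\le1/8$. Its \emph{starting time} is the least
$t$ with $\lambda_mS_t(\ell)\le R_m$. We shall use only tasks that start after
time $t_0$.

Fix such a task, let $t$ be its starting time, and write $R=R_m$ and
$u_C=\lambda_m|W_C|$. Then $R\ge B$. Since $t\le2(t-1)$, it follows from
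\eqref{eq:slow} that
\[
R/3<\lambda_mS_t(\ell)\le R .
\]
No $u_C$ lies in $[R^{-10},R^{10}]$. For $m=0$ this is the choice of $A$, and
for $m>0$ it is the failure of \eqref{eq:resonant} with $m'=0$ and $u'=1$.

In the rest of this step, ``open'' means open at time $t$. By \eqref{eq:open},
every open term $(l,C)$ has $u_C/l\le R$. Hence either $u_C<R^{-10}$ or
$l\ge u_C/R>R^9$. In both cases
\begin{equation}\label{eq:small}
u_C/l^2\le1/R .
\end{equation}
Call an open term $(l,C)$ \emph{usable} if $l$ is not exceptional and
$u_C/l\ge1/R$. There are finitely many usable terms, and they satisfy
\begin{equation}\label{eq:usable}
R_m^{-1}\le\lambda_m|W_C|/l\le R_m,\qquad l>R_m^9 .
\end{equation}
If $\ell$ has rank $g$, then $R_m^9\ge B^{g+2}$. This is clear for $m=0$, and for
$m\in\Lambda_k$ it follows from $R_m>k\ge B^{g+1}$. Thus, at the level of a
usable term, all forms $y_i$ and $y_i-y_j$ built from inputs $i,j$ of $\ell$ are
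visible.

The other open terms have little mass. For fixed $C$, the sum of $u_C\gamma_l$
over $l>u_CR$ is at most $1/R$. This covers all levels if $u_C<R^{-10}$. If
$u_C>R^{10}$, we apply \eqref{eq:sparse} with $X=u_C/R>R^9$. The sum of
$u_C\gamma_l$ over the open terms with exceptional $l$ is then at most
$3RX^{-1/2}\le1/R$. Consequently,
\begin{equation}\label{eq:mass}
\sum_{\text{open, not usable}}u_C\gamma_l\le\frac{8w}R,
\qquad
\sum_{\text{usable}}u_C\gamma_l\ge\frac R3-\frac{8w}R\ge1 .
\end{equation}

Suppose that $\theta_1,\dots,\theta_{t-1}$ have been chosen, and let
$\theta^{(t)}$ be their continuation by ones. There are signs $e_{l,C}=\pm1$
such that
\[
\Big\|\lambda_mV_t(\theta^{(t)})
+\sum_{\text{usable}}\lambda_mW_C\gamma_le_{l,C}-\varphi\Big\|\le\frac1R .
\]
Indeed, by \eqref{eq:small} and \eqref{eq:mass}, changing the signs one at a
time moves the sum from a value at most $-1$ to a value at least $1$, in steps
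of length at most $2/R$. We fix such signs and say that the task issues, at time
$t$, the \emph{orders}
\[
\xi_{l,C}(\theta)=e_{l,C},\qquad (l,C)\text{ usable}.
\]
We call $l$ the level of the order. If a continuation $\theta$ of
$\theta_1,\dots,\theta_{t-1}$ obeys all these orders, then \eqref{eq:decomp},
\eqref{eq:V}, \eqref{eq:small} and \eqref{eq:mass} give
\[
\|\lambda_m\ell(\theta)-\varphi\|\le(Q+8w+1)/R\le1/8 .
\]
This proves the first of the following two facts.
\begin{enumerate}
\item[(A)] A task is accomplished if all its orders are obeyed.
\item[(B)] Tasks with different indices never issue orders of the same level.
\end{enumerate}
To prove (B), suppose that tasks with indices $m>m'$ both issue an order of
level $l$, and let $m\in\Lambda_k$. Both forms are visible at level $k$, so the
absolute values $u,u'$ of the two coefficients involved belong to
$\mathcal W_k$. Since $R_{m'}\le R_m$, it follows from \eqref{eq:usable} that
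$\lambda_mu/(\lambda_{m'}u')\in[R_m^{-2},R_m^2]$. Then $k$ is resonant, contrary
to the definition of a task.

\medskip

\noindent\textbf{Step 6. Initial and derived tasks.}
Fix $\varphi_0\in\{0,\frac12\}$. The \emph{initial tasks} are the \emph{main
task} $(\ell_0,0,\varphi_0)$ and the \emph{separating tasks}
\[
\big(y_i-y_j,\ N_{k(i,j)}+1,\ \tfrac12\big),
\]
one for each pair $i<j$ with $\Delta(i,j)>0$ and
$S_{t_0}(y_i-y_j)>\delta_{k(i,j)}$. They have distinct indices. They start after
time $t_0$, by \eqref{eq:growth} and the inequality $S_{t_0}(\ell_0)\ge B^{21}$.
\begin{enumerate}
\item[(C)] Let $i<j$ and $\Delta(i,j)>0$. If the pair has no separating task, or
if its separating task is accomplished by $\theta$, then
$\|y_i(\theta)-y_j(\theta)\|>6\delta_{k(i,j)+1}$.
\end{enumerate}
To see this, write $k=k(i,j)$, so that $k>B\ge\max\{Q+2,s\}$. If there is no
separating task, then \eqref{eq:local}, \eqref{eq:slow} and \eqref{eq:growth}
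give
\[
\osc_I(y_i-y_j)\le(Q+2)3^s\delta_k\le k3^k\delta_k\le\delta_{k-1}/2 .
\]
Since $\Delta(i,j)>\delta_{k-1}$, we have $\|y_i-y_j\|>\delta_{k-1}/2$ on all of
$I$, which is enough. If the separating task is accomplished and $m$ is its
index, then $\|\lambda_m(y_i-y_j)\|\ge3/8$ at $\theta$. As $\lambda_m$ is an
integer, $\|y_i-y_j\|\ge3/(8\lambda_m)>6\delta_{k+1}$. This proves (C).

An order $\theta_l=e$ issued at time $t$ has $l\ge t$, so it concerns a sign not
yet chosen. Every other order has the form $\psi_l(y_i)=e$, where $i$ is an
input of the form that issued it. Such an order is passed on as follows. Put
$\varphi=0$ if $e=1$ and $\varphi=\frac12$ if $e=-1$. For each $m\in\Lambda_l$
the triple $(y_i,m,\varphi)$ is a task, because $l$ is not exceptional and $y_i$
is visible at level $l$. Its starting time $t_m$ is strictly later than $t$,
since the term was open at time $t$ and hence
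$\lambda_mS_t(y_i)>\lambda_m\delta_l>R_m$. At time $t_m$, the order
\emph{generates} this task if and only if
\[
\|y_i(\theta^{(t_m)})-m\delta_l\|\le2\delta_l .
\]
Tasks obtained in this way are called \emph{derived}. Their indices lie in sets
$\Lambda_l$ with $l$ not exceptional, so they differ from the indices of the
initial tasks.

However the sequence $\theta$ is continued from time $t_m$ on, \eqref{eq:local}
and \eqref{eq:growth} give
\[
|y_i(\theta)-y_i(\theta^{(t_m)})|\le(Q+2)R_m/\lambda_m\le\delta_l .
\]
This has two consequences for the final sequence $\theta$.
\begin{enumerate}
\item[(D)] If the task $(y_i,m,\varphi)$, $m\in\Lambda_l$, has been generated,
then $\|y_i(\theta)-m\delta_l\|\le3\delta_l$.
\item[(E)] If the order $\psi_l(y_i)=e$ is processed at all the times $t_m$,
$m\in\Lambda_l$, and the tasks it generates are accomplished, then it is obeyed.
\end{enumerate}
Statement (D) is immediate. For (E), note that a task is generated for every
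$m\in\Lambda_l$ with $\chi_m(y_i(\theta))>0$. For all these $m$ we have
$\tau(\lambda_my_i(\theta))=e$, and hence $\psi_l(y_i(\theta))=e$.

\medskip

\noindent\textbf{Step 7. Construction of the signs.}
Take $\theta_1,\dots,\theta_{t_0-1}$ from Step 1. We keep a record of the tasks
started and the orders issued so far. Entries stay in the record unless they are
explicitly discarded. The \emph{descendants} of a task are its orders, the tasks
generated by them, and so on. A \emph{clash} is a pair of recorded tasks with
the same index. At each time $t\ge t_0$ we perform four operations.
\begin{enumerate}
\item Record the initial tasks with starting time $t$ that have not been
discarded, and the tasks generated at time $t$ by recorded orders.
\item If there is a clash, choose one. We show below that its tasks are derived
and have forms $y_i,y_j$ with $i<j$. Keep the separating tasks of the pairs
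contained in $\{1,\dots,j\}$, together with their descendants. Discard all other
tasks and orders, including initial tasks that have not yet started. Repeat
until no clash remains.
\item Let the remaining newly recorded tasks issue their orders, and record
these.
\item If an order $\theta_t=e$ is recorded, put $\theta_t=e$. Otherwise put
$\theta_t=1$.
\end{enumerate}
After operation 2 the recorded tasks have distinct indices. By (B), all recorded
orders of any one level therefore come from a single task. In particular,
operation 4 is unambiguous.

Now consider a clash. Both of its tasks are derived, and their common index $m$
lies in some $\Lambda_l$ with $l$ not exceptional. They were generated by two
different recorded orders of level $l$. These orders were issued at earlier
times, so they come from the same task. Hence the two forms are $y_i$ and $y_j$,
where $i<j$ belong to different $l$-clusters of one form. This justifies
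operation 2. It also shows that $\Delta(i,j)>\delta_l$ and that $y_i-y_j$ is
visible at level $l$. Thus $l\ge p(i,j)$, and \eqref{eq:between} gives
$l>k(i,j)$. By (D), the final sequence satisfies
\begin{equation}\label{eq:clash}
\|y_i(\theta)-y_j(\theta)\|\le6\delta_l\le6\delta_{k(i,j)+1}.
\end{equation}

Once this clash has been treated, all remaining and future derived tasks descend
from separating tasks of pairs in $\{1,\dots,j\}$. Their forms are therefore
$y_{i'}$ with $i'<j$. Thus the number $j$ decreases strictly from each treated
clash to the next. Only finitely many clashes are treated in the whole
construction, and the sequence $\theta$ is well defined.

Every recorded task that is never discarded is accomplished by $\theta$. We
prove this by induction on the largest input of its form. The descendants of
such a task are never discarded either. Its orders $\theta_l=e$ are obeyed by
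operation 4. Its orders $\psi_l(y_i)=e$ generate tasks whose forms have only
inputs smaller than $i$, so these orders are obeyed by the induction hypothesis
and (E). By (A), the task is accomplished.

Suppose that some clash occurs, and let $y_i,y_j$ be the forms in the last one
treated. The separating task of this pair, if there is one, was kept at this
clash and at all earlier ones. Hence it is accomplished, and (C) contradicts
\eqref{eq:clash}. So no clash occurs, nothing is discarded, and the main task is
accomplished.

\medskip

\noindent\textbf{Step 8. Conclusion.}
Carrying out the construction for $\varphi_0=0$ and for $\varphi_0=\frac12$, we
obtain points $x,x'\in J$ with $\|AG(x)\|\le\frac18$ and
$\|AG(x')-\frac12\|\le\frac18$. Therefore, by the choice of $A$,
\eqref{eq:slow} and \eqref{eq:local},
\[
\osc_JG\ge\frac1{4A}\ge\frac{S_{t_0}(G)}{4B^{84w+21}}
\ge\frac{\osc_IG}{4(Q+2)(s+1)^2B^{84w+21}}\ge B^{-108w}\osc_IG .
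\]
Since $B=(2w+s)^{20}$ and $s\le\log_2(4/r)$, we have $B^{-108w}\ge\eta_w(r)$,
and the theorem follows.
\end{proof}

\section{Vector-Valued Inputs and Failure of Universal Approximation}

\subsection{Networks with Vector Inputs}

For $\mathbf{x}\in\mathbb{R}^n$, we replace $a_ix$ in \eqref{eq:network} by
$\langle\mathbf{a}_i,\mathbf{x}\rangle$ and $cx$ in \eqref{eq:output} by
$\langle\mathbf{c},\mathbf{x}\rangle$. The $n$ input coordinates do not count
towards the fan-in. Let $\mathcal F^{\sigma}_{n,w}$ denote the set of outputs of
all such networks with activation function $\sigma$ and fan-in at most $w$. It
contains the functions realized by IC--MLPs of width at most $w$ and any depth.
For a compact set $K\subset\mathbb{R}^n$ and $f\in C(K)$ put
\[
\mathcal E^\sigma_w(f,K)=\inf_{H\in\mathcal F^\sigma_{n,w}}\
\sup_{\mathbf{x}\in K}|f(\mathbf{x})-H(\mathbf{x})| .
\]
The restriction of $H\in\mathcal F^\sigma_{n,w}$ to an affinely parametrized
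line belongs to $\mathcal F^\sigma_{1,w}$.

\subsection{Non-Approximation Theorem for Multivariate Functions}

A function $g$ on an interval is \emph{H\"older at} $x_0$ if
$|g(x)-g(x_0)|=O(|x-x_0|^\alpha)$ as $x\to x_0$ for some $\alpha>0$. This holds,
for example, if $g$ is differentiable at $x_0$.

\begin{theorem}\label{thm:main}
There is a bounded continuous function $\sigma:\mathbb{R}\to\mathbb{R}$, namely
the function \eqref{eq:sigma}, for which the following statements hold for every
$n\ge1$.
\begin{enumerate}
\item Networks with one hidden layer of unrestricted width are dense in $C(K)$
for every compact set $K\subset\mathbb{R}^n$.
\item Let $K\subset\mathbb{R}^n$ be compact and $f\in C(K)$. Suppose that the
restriction of $f$ to some line segment in $K$ is nonaffine and is H\"older at
one point. Then $\mathcal E^\sigma_w(f,K)>0$ for every $w\ge1$.
\item For $f(\mathbf{x})=x_1^2$ we have
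$\mathcal E^\sigma_w(f,[-1,1]^n)\ge(2w)^{-C_0w}$, where $C_0$ does not depend on
$n$ or $w$.
\end{enumerate}

In particular, on a convex compact set, the only H\"older functions that can be
approximated uniformly by IC--MLPs of bounded width with this activation are the
affine ones.
\end{theorem}

\begin{proof}
The first statement follows from the theorem of Leshno, Lin, Pinkus and Schocken
\cite{Leshno} quoted in the introduction, since $\sigma$ is continuous and not a
polynomial.

For the other two statements we restrict to a segment. We may thus assume that
$n=1$, that $K=I=[-1,1]$, and that $f$ is not affine on $I$. The function
$c\mapsto\osc_I(f-cx)/(1+|c|)$ is continuous and positive, and it tends to $2$
as $|c|\to\infty$. Hence it has a lower bound $\kappa>0$.

Let $H=G+cx+d\in\mathcal F^\sigma_{1,w}$ and $\varepsilon=\sup_I|f-H|$. For an
interval $J\subset I$ of length $2r$ we have
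\[
\osc_JG\le\osc_Jf+2r|c|+2\varepsilon,\qquad
\osc_IG\ge\kappa(1+|c|)-2\varepsilon .
\]
Theorem~\ref{thm:osc} now gives
$\kappa\eta_w(r)(1+|c|)\le\osc_Jf+2r|c|+4\varepsilon$. Consequently, if
\begin{equation}\label{eq:choice}
2r\le\kappa\eta_w(r)\qquad\text{and}\qquad\osc_Jf\le\kappa\eta_w(r)/2,
\end{equation}
then $\varepsilon\ge\kappa\eta_w(r)/8$. Conditions \eqref{eq:choice} do not
involve $H$.

If $f$ is H\"older at $x_0$ and $J$ contains $x_0$, then
$\osc_Jf=O(r^\alpha)$. Since $\eta_w(r)$ tends to zero more slowly than any
power of $r$, conditions \eqref{eq:choice} hold for small $r$. This proves the
second statement.

For $f(x)=x^2$ we may take $\kappa=1$, and $\osc_Jf\le4r$. Choose
$r=2^{2-Dw^2}$, so that $\eta_w(r)=(2w+Dw^2)^{-2200w}$. If $D$ is a sufficiently
large absolute constant, then $8r\le\eta_w(r)$ for all $w\ge1$, and
\eqref{eq:choice} holds. Hence $\varepsilon\ge\eta_w(r)/8\ge(2w)^{-C_0w}$ for a
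suitable $C_0$.

Finally, a function on a convex set that is affine on every segment is affine.
This gives the last assertion.
\end{proof}

The next theorem shows that the phenomenon occurs arbitrarily close, on any
bounded interval, to every continuous activation function.

\begin{theorem}\label{thm:dense}
The activation functions for which statements 1--3 of Theorem~\ref{thm:main}
hold, with $C_0$ depending on the activation function, are dense in
$C(\mathbb{R})$ in the topology of uniform convergence on compact sets.
\end{theorem}

\begin{proof}
Let $\sigma$ be the function \eqref{eq:sigma}. By the first statement of
Theorem~\ref{thm:main}, the functions
\[
\rho(u)=\sum_{q=1}^N c_q\,\sigma(a_qu+b_q)
\]
are dense in $C(\mathbb{R})$. The nonconstant ones are dense as well, since a
small multiple of $\sigma$ can be added. Such a function $\rho$ is bounded and
hence not a polynomial, so statement 1 holds for it. Replacing each neuron with
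activation $\rho$ by $N$ neurons with activation $\sigma$, we obtain
$\mathcal F^\rho_{n,w}\subset\mathcal F^\sigma_{n,Nw}$. This gives statements 2
and 3 for $\rho$, with a larger constant $C_0$.
\end{proof}

\medskip

\noindent\textbf{Remark.}
It is essential that every hidden neuron applies $\sigma$. Suppose that each
layer may contain one neuron with the identity activation, as in the collation
channel of \cite{Daubechies} or the register model of \cite{KidgerLyons}. An
input-connected network of width two can then compute the summands of
\eqref{eq:shallow} one per layer and add them up, so it is universal. Identity
shortcuts of the residual type \cite{He} can store a sum in the same way. When
such a network is written in the form \eqref{eq:network}--\eqref{eq:output}, its
fan-in grows with its depth.

\section{Discussion and Conclusions}

By \cite{Ismailov}, nonaffinity of a continuous activation function
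characterizes universality of IC--MLPs when the width is unrestricted. We have
shown that it does not imply universality at any bounded width. For the function
\eqref{eq:sigma}, one wide layer approximates every continuous function, while
depth and input connections together cannot approximate $x^2$ at bounded
fan-in. Smoothing this activation function requires sums of more and more
neurons, and such sums cannot be assembled from short ones if each partial
result has to pass through the activation.

Several questions remain. The function \eqref{eq:sigma} is not H\"older
continuous, and we do not know whether Theorem~\ref{thm:main} can hold for a
H\"older activation. The proof produces individual points at which the error is
large, so it does not decide the corresponding question in $L^p$ for
$p<\infty$. We have made no attempt to optimize the bound $(2w)^{-C_0w}$.
Finally, it would be of interest to find a condition on a continuous activation
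function that is both necessary and sufficient for universality of IC--MLPs of
bounded width.

\end{document}
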